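# Increasing returns of NMF below the true rank under an inner dimension condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a singular value decomposition, no component explains more than the one before it. We ask how badly this can fail for globally optimal non-negative factorization. When the rank and the inner dimension both equal $r$, one more factor always removes a fraction $\Omega(1/(r^{5/2}\log r))$ of the remaining squared error, whatever the size and conditioning of the matrix. This justifies a forward stopping rule for random dot product graphs. On the other hand, the last factor can explain $\Omega(r^2)$ times as much as the previous one, even when the factorization is unique. If the rank is unrestricted, the $m$th factor can explain $\exp(m^{\Omega(1)})$ times as much as the previous $m^{\Omega(1)}$ factors together.

## 1 Introduction

**The residual of an under-fitted non-negative factorization** Let $X$ be a non-negative matrix with $n$ rows. A *factor* is a matrix $uv^\top$ with $u,v\ge0$. We write $\mathcal N_k$ for the set of sums of $k$ factors, that is, of non-negative products $WH$ with inner dimension $k$. The Frobenius and Euclidean norms are both denoted by $\|\cdot\|$, and $J$ is the all-ones matrix. The letters $C$ and $c$ denote positive absolute constants.

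**Definition 1.1.** The *residual* at inner dimension $k$ and the *gain* of the $k$th factor are
$$E_k(X):=\min_{Z\in\mathcal N_k}\|X-Z\|^2,\qquad \Delta_k(X):=E_{k-1}(X)-E_k(X).$$

Lee, Wang, Tang, Rosen and Priebe [1] estimate the rank by a criterion whose first term, for an exact least squares solver, is $\sqrt{E_k}$. They work under the following assumption.

**Condition 1.** $X$ has rank $r$ and, up to permutation and scaling, exactly one non-negative factorization with inner dimension $r$.

They leave the under-fitted range unanalyzed, and they compare their method with finding an elbow in the singular values. Without sign constraints, $\Delta_k$ would be the $k$th squared singular value, so one small gain would certify that all later gains are small. The sensor data in [1, Table 5] behave differently. The errors reported for $k=4,5,6$ are $0.10$, $0.09$ and $0.02$, so the sixth factor gains about four times as much as the fifth. This could be an effect of the penalized numerical solver.

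We ask whether the gains can increase at the global optimum under Condition 1, and by how much. The answer has three parts.

1. Everything that remains to be gained is at most $Cr^{5/2}\log(2r)$ times the next gain (Theorem 2.1).
2. The ratio $\Delta_r/\Delta_{r-1}$ can be of order $r^2$. The last factor can also follow a plateau of length of order $\sqrt r$ (Theorem 4.1).
3. No bound polynomial in the current inner dimension holds: $\Delta_m/\Delta_{m-1}$ can exceed $\exp(m^c)$ (Theorem 4.2).

Thus the worst ratio is polynomial in the rank and, in view of the elementary Lemma 2.3, it is $\exp(m^{\Theta(1)})$ in the inner dimension $m$. We do not determine the exact exponent in either case.

**Related works** Elbows in the singular values are located automatically in [2], and the NMF residual curve is used in a similar spirit in [3] and [4]. The analysis of the penalized selector in [5] bounds the under-fitted residual through singular values. A heuristic for enlarging an under-fitted factorization is given in [6].

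Copying one row of $X$ gives $\Delta_{k+1}\ge E_k/n$, which deteriorates with the size of $X$. Guarantees for rank-one increments are known without sign constraints [7], and for greedy pursuit over cones [8], where the linear rate depends on a geometric constant of the atoms. We know of no earlier bound for NMF that is polynomial in the rank alone, and of no earlier superpolynomial lower bound.

Several of our tools are borrowed. Lemma 2.1 uses a determinant argument familiar from regression [9], and Lemma 2.3 uses a conformal decomposition (cf. [10]). Section 4.1 combines rectangle covers [11], the rigidity of row and column decompositions of incidence matrices (cf. [12]), and large weights (cf. [13]).

Section 4.3 draws on proof complexity. Lemma 4.3 is a variant of the Sherali–Adams coefficient bound of Göös et al. [14], and its proof follows their strategy. The partition of rectangles in Lemma 4.4 adapts [15] and [16]. The non-negative rank of $Z-\delta J$ for small $\delta$ was studied in [17], and [18] separates $\delta=1$ from arbitrarily small $\delta$. We need exponentially small errors in the Euclidean norm, so we prove both lemmas in full.

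## 2 Gain from One More Factor

Let $X\ge0$ have rank $r$, and fix any $Z=\sum_{l=1}^kw_lh_l^\top\in\mathcal N_k$. The matrix $R:=X-Z$ has rank at most $\rho:=r+k$. Let $R_+$ and $R_-$ be its entrywise positive and negative parts, and put
$$\operatorname{gain}(T):=\|R\|^2-\|R-T\|^2=2\langle R,T\rangle-\|T\|^2 .$$

We call $T$ a *move* if it is a factor, or if $T=uv^\top$ with $|u|\le w_l$ and $|v|\le h_l$ for some $l$. In both cases $Z+T\in\mathcal N_{k+1}$, because
$$wh^\top+uv^\top=\tfrac12(w+u)(h+v)^\top+\tfrac12(w-u)(h-v)^\top .$$
In the next two lemmas, $\varepsilon>0$ is an upper bound on the gain of every move.

**Lemma 2.1.** $\|R_-\|^2\le3k\rho\varepsilon\log\big(1+\|R\|^2/(\rho\varepsilon)\big)$.

**Proof.** Since $X\ge0$, we have $R_-\le Z$, and so $R_-\le\sum_l\min(R_-,w_lh_l^\top)$ entrywise. It therefore suffices to show, for each factor $wh^\top$ of $Z$, that
$$\sum_i\phi_i\le3\rho\varepsilon\log\Big(1+\frac{\|R\|^2}{\rho\varepsilon}\Big),\qquad \phi_i:=\sum_j|R_{ij}|\min(|R_{ij}|,w_ih_j).\tag{1}$$

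Discard the rows with $\phi_i=0$, and regard the other rows $R_i$ as column vectors. Let $v_i$ have entries $\operatorname{sign}(R_{ij})\min(|R_{ij}|/w_i,h_j)$, and let $t_i:=\langle R_i,v_i\rangle/w_i$. Then $\phi_i=w_i^2t_i$ and $\|v_i\|^2\le t_i$. Order the rows so that $t_1\le t_2\le\cdots$, and put $A_i:=\sum_{s\le i}R_sR_s^\top$.

For scalars $y,v$ with $|v|\le h_j$, we have $|yv|\le|y|\min(|y|,h_j)+v^2$. Hence, for $s\le i$,
$$|\langle R_s,v_i\rangle|/w_s\le t_s+\|v_i\|^2\le2t_i .$$
Set $u_s:=\langle R_s,v_i\rangle/(2t_i)$ for $s\le i$, and $u_s:=0$ otherwise. Then $uv_i^\top$ is a move, so
$$\varepsilon\ge\operatorname{gain}(uv_i^\top)\ge\frac{3}{4t_i}\,v_i^\top A_iv_i .$$
Thus $v_i^\top(A_i+\varepsilon I)v_i\le3\varepsilon t_i$. The Cauchy–Schwarz inequality and the matrix determinant lemma now give
$$\phi_i=\frac{\langle R_i,v_i\rangle^2}{t_i}\le3\varepsilon\,R_i^\top(A_i+\varepsilon I)^{-1}R_i\le3\varepsilon\log\frac{\det(A_i+\varepsilon I)}{\det(A_{i-1}+\varepsilon I)} .$$
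The sum telescopes. The last $A_i$ has rank at most $\rho$ and trace at most $\|R\|^2$, so (1) follows by concavity of the logarithm. □

**Lemma 2.2.** $\|R\|^2\le4\rho\varepsilon+12\sqrt\rho\,\|R_-\|^2$.

**Proof.** For non-zero $v\ge0$, the move $(Rv)_+v^\top/\|v\|^2$ shows that $\|(Rv)_+\|^2\le\varepsilon\|v\|^2$. Applying this to the rows of $R_+$ gives $\|(RR_+^\top)_+\|\le\sqrt\varepsilon\,\|R\|$. Also, $(RR_+^\top)_-\le R_-R_+^\top$ entrywise.

Put $\zeta:=\|RR^\top\|$. Then $\|R\|_{\rm op}\le\sqrt\zeta$ and $\|R_+\|_{\rm op}\le\sqrt\zeta+\|R_-\|$. From $RR^\top=RR_+^\top-RR_-^\top$ we obtain
$$\zeta\le\sqrt\varepsilon\|R\|+2\sqrt\zeta\|R_-\|+\|R_-\|^2\le\sqrt\varepsilon\|R\|+\zeta/2+3\|R_-\|^2 .$$
Consequently,
$$\|R\|^2\le\sqrt\rho\,\zeta\le2\sqrt{\rho\varepsilon}\,\|R\|+6\sqrt\rho\,\|R_-\|^2 .$$
The claim follows from $2\sqrt{\rho\varepsilon}\|R\|\le\|R\|^2/2+2\rho\varepsilon$. □

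Together, the two lemmas give our upper bound. It does not require uniqueness.

**Theorem 2.1.** Let $X\ge0$ have rank $r\ge1$, and let $0\le k\le r$. For every $Z\in\mathcal N_k$, some move $T$ satisfies
$$\operatorname{gain}(T)\ge\frac{\|X-Z\|^2}{C(k+1)r^{3/2}\log(2r)} .$$
In particular, $E_k\le\Lambda_r\Delta_{k+1}$, where $\Lambda_r:=2Cr^{5/2}\log(2r)$.

**Proof.** By Lemmas 2.1 and 2.2, the number $x:=\|R\|^2/(\rho\varepsilon)$ satisfies $x\le4+36k\sqrt\rho\log(1+x)$. As $k\le\rho\le2r$, this forces $x=O((k+1)\sqrt r\log(2r))$. Now let $\varepsilon$ decrease to the supremum of the gains of moves. □

For comparison with Section 4.3, we record a simple bound that ignores the rank.

**Lemma 2.3.** For every $X\ge0$ and $m>k$, we have $E_k-E_m\le4^{k+m}\Delta_{k+1}$. In particular, $\Delta_{k+1}\le16^k\Delta_k$ for $k\ge1$.

**Proof.** Let $WH$ and $W'H'$ attain $E_k$ and $E_m$. For $\xi=(\alpha,\alpha')\in\mathbb R^{k+m}$, put $L\xi:=H'^\top\alpha'-H^\top\alpha$. Cut the non-negative orthant into closed cones according to the signs of the coordinates of $L\xi$ in an orthonormal basis of the range of $L$. At most $2(k+m)$ hyperplanes are involved, so these cones have at most $4^{k+m}$ extreme rays $\xi_s=(\alpha_s,\alpha'_s)$ in total.

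Write row $i$ of $(W,W')$ as $\sum_su_{is}\xi_s$ with $u_{is}\ge0$, using the rays of a single cone. Let $u_s:=(u_{is})_i$ and $T_s:=u_s(L\xi_s)^\top$. Then $\sum_sT_s=W'H'-WH$. The images of rays of one cone have non-negative inner products, so $\sum_s\|T_s\|^2\le\|\sum_sT_s\|^2$. With $Z=WH$, it follows that $\sum_s\operatorname{gain}(T_s)\ge E_k-E_m$. Finally,
$$WH+T_s=(W-u_s\alpha_s^\top)H+u_s\alpha_s'^\top H'\in\mathcal N_{k+1}.\qquad\square$$

## 3 Application to Random Dot Product Graphs

Theorem 2.1 tells us when it is safe to stop at the first small gain.

**Definition 3.1.** For $A\ge0$ and $\sigma>0$, let $\hat r$ be the least $k\ge0$ such that $\Delta_{k+1}(A)\le(2k+1)\sigma^2$.

**Theorem 3.1.** Let $P\in\mathcal N_r$ have rank $r\ge1$, and suppose that $\|A-P\|_{\rm op}\le\sigma$. Then $\hat r\le r$, with equality if $E_{r-1}(P)>4r\Lambda_r\sigma^2$.

**Proof.** For $Z\in\mathcal N_{r+1}$, the rank of $Z-P$ is at most $2r+1$. Hence
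$$\|A-P\|^2-\|A-Z\|^2\le2\sigma\sqrt{2r+1}\,\|Z-P\|-\|Z-P\|^2\le(2r+1)\sigma^2 .$$
As $E_r(A)\le\|A-P\|^2$, we get $\hat r\le r$.

For $k<r$, let $Z$ attain $E_k(A)$, and let $T$ be the move given by Theorem 2.1 with $X=P$. Then $T/2$ is also a move, and
$$\Delta_{k+1}(A)\ge\langle A-Z,T\rangle-\tfrac14\|T\|^2\ge\tfrac12\operatorname{gain}(T)+\tfrac14\|T\|^2-\sigma\|T\|\ge\frac{E_{r-1}(P)}{2\Lambda_r}-\sigma^2 .$$
Under the stated hypothesis this exceeds $(2r-1)\sigma^2\ge(2k+1)\sigma^2$. □

As in [1], let $Y$ be an $n\times r$ matrix of rank $r$ whose rows are probability vectors, and let $P=YY^\top$. Let $A$ be symmetric with zero diagonal and independent entries $A_{ij}\sim\text{Bernoulli}(P_{ij})$ for $i<j$. For a unit vector $x$, Hoeffding's inequality gives
$$\mathbb P\big(|x^\top(A-\mathbb EA)x|>2\sqrt n\big)\le2e^{-4n}.$$
A $1/4$-net of size $9^n$ then shows that $\sigma=5\sqrt n$ is valid with probability at least $1-2e^{-n}$. With this probability, $\hat r=r$ whenever $E_{r-1}(P)>100\,r\Lambda_rn$. Here $r$ may grow with $n$.

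No lower bound on the $r$th eigenvalue is needed. For example, let $Y$ contain $n/4$ copies of each row $(\frac12+\eta)e_i+(\frac12-\eta)e_{i+1}$, $i\in\mathbb Z_4$. The fourth eigenvalue of $P$ is $n\eta^2$, which can be arbitrarily far below the noise. At $\eta=0$, the $4\times4$ matrix of distinct rows and columns has exactly one zero in each row and column. It is not in $\mathcal N_3$, since the row supports of $W$ would be four pairwise incomparable subsets of a three-element set. By continuity, $E_3(P)\ge cn^2$ for all small $\eta>0$, so $\hat r$ is consistent.

## 4 Plateaus of the Residual

### 4.1 A switching construction

We first construct matrices for which a better fit becomes available only at a prescribed inner dimension. A *rectangle* is a product of a set of rows and a set of columns.

**Lemma 4.1.** For all $a,j\ge1$, there are $t\le C(a+j^2)$ and a $(t-j-1)\times t$ zero-one matrix $\Gamma$ such that:

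(i) no $2\times2$ submatrix consists of ones;

(ii) any set of at most $t-1$ rows and columns that covers all the ones contains every row;

(iii) every row has at least $j+2$ ones outside the first $a$ columns.

**Proof.** Take a Sidon set of size $2j+4$ in $[0,\ell]$ with $\ell=O(j^2)$, as given by the Erdős–Turán construction. Shift half of its elements by $a+3\ell$. Choose a prime $t$ with $2(a+4\ell)<t\le4(a+4\ell)$. The resulting set is still Sidon modulo $t$, because equal sums must involve equally many shifted elements.

Let the rows of $\Gamma$ be the indicators of $t-j-1$ distinct translates of this set in $\mathbb Z_t$. This gives (i). An interval of $a$ residues cannot meet both halves of a translate, which gives (iii). By the Cauchy–Davenport theorem, any $i\ge1$ rows meet at least $\min(t,i+2j+3)\ge i+j+1$ columns. A cover that omits exactly these rows therefore has at least $t$ members. □

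Fix $j\ge1$, a matrix $M\ge0$, and two non-negative products $WH$ and $W'H'$ of the same size as $M$, with inner dimensions $a$ and $b$. Put
$$G(S):=\|M-WH\|^2-\|M-S\|^2 .$$
Let $\mathcal S$ be the set of matrices
$$S=\tilde W\tilde H+\tilde W'V+U,\tag{2}$$
where $\tilde W,\tilde H,\tilde W',V\ge0$, each of $W-\tilde W$, $H-\tilde H$ and $W'-\tilde W'$ lies in $\mathcal N_j$, and $U\in\mathcal N_{2j}$.

**Lemma 4.2.** Suppose that $G\le\gamma$ on $\mathcal S$, where $0<\gamma\le G(W'H')/4$. For every $m\ge C(a+j^2)+b$, some matrix satisfying Condition 1 has
$$\Delta_{m-j}+\dots+\Delta_{m-1}<\frac{4\gamma}{G(W'H')}\,\Delta_m .\tag{3}$$
If $M=W'H'$, its rank can be taken to be $m$.

**Proof.** Take $t$ and $\Gamma$ from Lemma 4.1. Append zero columns to $W,W'$ and zero rows to $H,H'$, so that the two inner dimensions become $t$ and $m-2t$. This does not change $\mathcal S$. For $\eta>0$, let
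$$X_1:=\left(\begin{array}{cc|cc}\Gamma&0&0&0\\ I&0&H&\eta I\\\hline W&W'&M&0\\0&\eta I&\eta H'&0\end{array}\right).$$
We call its lower right part the *corner*. Obtain $X_\mu$ by multiplying the first two block rows and the first two block columns by $\mu$.

*Upper bounds.* The products
$$\begin{pmatrix}I&0&0\\0&I&0\\0&W&W'\\0&0&\eta I\end{pmatrix}\begin{pmatrix}\Gamma&0&0&0\\I&0&H&\eta I\\0&I&0&0\end{pmatrix},\qquad\begin{pmatrix}\Gamma&0&0\\0&I&0\\W&0&W'\\0&0&\eta I\end{pmatrix}\begin{pmatrix}I&0&0&0\\I&0&H&\eta I\\0&I&H'&0\end{pmatrix}$$
agree with $X_1$ outside the corner. Their inner dimensions are $m-j-1$ and $m$. Hence, uniformly in $\mu$,
$$E_{m-j-1}(X_\mu)\le\|M-WH\|^2+O(\eta^2),\qquad E_m(X_\mu)\le\|M-W'H'\|^2 .\tag{4}$$

*Lower bound.* We claim that, for fixed $\eta$,
$$\liminf_{\mu\to\infty}E_{m-1}(X_\mu)\ge\|M-WH\|^2-\gamma.\tag{5}$$
Take optimal factors along a sequence attaining the limit inferior, and undo the scaling. By (4) they are bounded. Along a subsequence they converge to $m-1$ factors whose sum equals $X_1$ outside the corner. It suffices to show that block $(3,3)$ of this sum lies in $\mathcal S$.

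Choose a factor covering each diagonal entry of block $(2,4)$, and one covering each diagonal entry of block $(4,2)$. The zeros outside the corner force these to have the respective forms
$$(0,e_l,x_l,*)\,(\theta_le_l,0,y_l,*)^\top\qquad\text{and}\qquad(0,0,x'_l,*)\,(0,e_l,y'_l,*)^\top .$$
They are $m-t$ distinct factors, and all of them vanish on block $(1,1)$.

The other $t-1$ factors therefore cover $\Gamma$. By (i), each of them meets $\Gamma$ within one row or one column, to which we assign it. By (ii), every row is assigned a factor. Hence at most $(t-1)-(t-j-2)=j+1$ factors meet any given row of $\Gamma$. By (iii), one of them covers two ones of that row outside the first $a$ columns. The zeros of $X_1$ confine such a factor to block $(1,1)$. In this way we account for $t-j-1$ more factors.

There remain $j$ factors, which we write as $(*,\beta_i,u_i,*)(\alpha_i,\alpha_i',v_i,*)^\top$. Block $(2,1)$ reads
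$$\operatorname{diag}(\theta)+\sum_i\beta_i\alpha_i^\top=I .$$
Each $\beta_i\alpha_i^\top$ is thus diagonal of rank at most one. So $\theta_l\le1$, with at most $j$ strict inequalities. Blocks $(3,1)$, $(2,3)$ and $(3,2)$ show that
$$\tilde W:=W-\sum_iu_i\alpha_i^\top,\qquad\tilde H:=H-\sum_i\beta_iv_i^\top,\qquad\tilde W':=W'-\sum_iu_i\alpha_i'^\top$$
have columns $\theta_lx_l$, rows $y_l^\top$ and columns $x'_l$, respectively. Block $(3,3)$ therefore has the form (2), where $V$ has rows $y_l'^\top$ and
$$U=\sum_l(1-\theta_l)x_ly_l^\top+\sum_iu_iv_i^\top .$$
This proves (5).

*Conclusion.* Take $\eta$ small and then $\mu$ large. By (4) and (5), $E_{m-j-1}-E_{m-1}<2\gamma$ and $\Delta_m>G(W'H')/2$. So $X_\mu$ satisfies (3).

Write $X_\mu=W_0H_0$ with $W_0,H_0\ge0$ and some inner dimension $r$. If $M=W'H'$, then (4) allows $r=m$. The matrix
$$\begin{pmatrix}W_0\\\eta'I\end{pmatrix}\begin{pmatrix}H_0&\eta'I\end{pmatrix}$$
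has rank $r$. By continuity of the $E_k$, it satisfies (3) for small $\eta'>0$. Its factorization is unique: two non-negative square matrices with product $\eta'^2I$ are monomial, and the off-diagonal blocks determine the rest. □

To apply the lemma, we need to know where a matrix in $\mathcal S$ can fall below $WH$. For a non-empty set $L\subseteq\{1,\dots,a\}$, call the rectangles
$$\bigcap_{l\in L}\operatorname{supp}w_l\times\bigcup_{l\in L}\operatorname{supp}h_l\qquad\text{and}\qquad\bigcup_{l\in L}\operatorname{supp}w_l\times\bigcap_{l\in L}\operatorname{supp}h_l$$
*loose*, where $w_l$ and $h_l^\top$ are the columns of $W$ and the rows of $H$. Rewrite (2) as
$$S=WH+\tilde W'V+T,\qquad T:=U-(W-\tilde W)H-\tilde W(H-\tilde H).\tag{6}$$
If a non-zero factor $u\alpha^\top$ is at most $W$, then $u\alpha^\top H$ is supported in a loose rectangle with $L=\operatorname{supp}\alpha$. The same reasoning applies to $H-\tilde H$. Hence *$T$ has rank at most $4j$, and $T=U$ outside $2j$ loose rectangles.*

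### 4.2 Low Rank Cases

**Theorem 4.1.** For all large $r$ and all $1\le j\le c\sqrt r$, some matrix of rank $r$ satisfies Condition 1 and
$$\Delta_{r-j}+\dots+\Delta_{r-1}\le C(j/r)^2\,\Delta_r .$$

**Proof.** Index the rows by $(l,i)\in[s]\times[s]$ and the columns by $(z,i')\in\{0,1\}^s\times[s]$. Let $WH$ be the sum of the indicators of the $a=2s$ rectangles obtained by fixing $l$ and the value of $z_l$. Then $WH=J$.

Let $M$ have entries $\mathbf 1[i\ne i']$. Then $M=W'H'$ with $b=s$, where the columns of $W'$ are the indicators of the values of $i$. Each $s\times s$ block $(l,z)$ of $WH-M$ is an identity matrix, so $G(W'H')=s^22^s$.

Take $S$ as in (6). Call a block *touched* if it meets one of the $2j$ loose rectangles, and let $\lambda_z$ be the number of $l$ for which $(l,z)$ is touched. A non-empty loose rectangle either involves a single $l$, or involves $h$ values of $l$ and a fraction $2^{-h}$ of the $z$. Since $h2^{-h}\le1$ and $h^22^{-h}\le9/8$, the averages over $z$ of $\lambda_z$ and $\lambda_z^2$ are at most $2j$ and $9j^2/2$.

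On an untouched block, $S-M\ge I$ entrywise. The columns of $W'$ have disjoint supports, so the rows of $\tilde W'$ and $W'$ agree for all but at most $j$ values of $i$. Call the values at which they agree *regular*.

Fix $z$, $i'$ and a regular $i$, and write $\lambda=\lambda_z$. The corresponding entry of $S-M$ in block $(l,z)$ is $\iota+v+T_l$. Here $\iota=\mathbf 1[i=i']$, the entry $v\ge0$ of $V$ does not depend on $l$, and $T_l\ge0$ if the block is untouched. Therefore
$$\sum_l(\iota+v+T_l)^2\ge(s-\lambda)(\iota+v^2)+\sum_{l\text{ touched}}(\iota+T_l+v)^2\ge(s-\lambda)\iota+\Big(1-\frac\lambda s\Big)\sum_{l\text{ touched}}(\iota+T_l)^2 .$$
The last step, for $\lambda>0$, uses $(y+v)^2+\frac{s-\lambda}{\lambda}v^2\ge(1-\frac\lambda s)y^2$.

Since $T$ has rank at most $4j$, the Eckart–Young theorem shows that the regular rows of $I+T$ in any block have total squared norm at least $s-5j$. The columns $(z,\cdot)$ thus contribute at least
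$$(s-\lambda)s+\lambda(1-\lambda/s)(s-5j)\ge s^2-5j\lambda-\lambda^2$$
to $\|M-S\|^2$. Summing over $z$ gives $G(S)\le15j^22^s$. Now apply Lemma 4.2 with $m=r$ and with $s$ a sufficiently small constant multiple of $r$. □

### 4.3 High Rank Cases

Here $WH$ will be a sum $Z$ of rectangle indicators, and $W'H'$ will be $Z-\delta J$. We arrange that $Z-\delta J$ has few factors, although every $S-Z$ with $S\in\mathcal S$ has at most an exponentially small positive correlation with $-J$.

Let $D=2d$ be large, and choose a prime $p=N+1$ with $16D^3\le N\le32D^3$. Consider a root node followed by $D^2$ *stages*, each consisting of $D+1$ layers of $N$ nodes. Let $\nu$ be the number of nodes.

An assignment $z\in\mathbb F_p^\nu$ makes each node $u$ either *inactive* ($z_u=0$) or *active*. Outside the last layer, we identify the non-zero values of $z_u$ with the nodes $v$ of the next layer, and we say that $u$ *points to* $z_u$. Define
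$$F(z):=\mathbf 1[z_{\rm root}=0]+\sum_{u,v}\mathbf 1[z_u=v,\ z_v=0]+\sum_{u\text{ in the last layer}}\mathbf 1[z_u\ne0].$$
A *term* is the indicator that certain nodes, which it is said to *read*, take prescribed values. Let $\mathcal C_D$ be the convex cone generated by the terms that read at most $D$ nodes.

**Lemma 4.3.** We have $F-\delta_0\in\mathcal C_2$ for some $\delta_0>0$. If $F-\delta\in\mathcal C_D$, then $\delta\le(2/3)^{D^2-1}$.

**Proof.** Let $a_u:=\mathbf 1[z_u\ne0]$. With $v$ ranging over the layer after $u$,
$$a_u+\sum_v\mathbf 1[z_u\ne v]\,a_v=\sum_v\mathbf 1[z_u=v,\ z_v=0]+\sum_va_v .$$
By backward induction over the layers, each $u$ has a constant $K_u\ge0$ with $K_uF-a_u\in\mathcal C_2$. Since $F+a_{\rm root}-1\in\mathcal C_2$, the first claim follows.

For the second claim, assume $\delta>0$. Call a term *witnessing* if it prescribes $z_u=v$ and $z_v=0$ for some $u,v$. Write $F-\delta=f_0+f_1$, where $f_1$ collects the witnessing terms and $f_0$ collects the others.

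In every stage, order each of the first $D$ layers uniformly at random. The $i$th nodes of these layers form the $i$th *path*. Give each path a uniformly random *target* in the final layer of its stage. All these choices are independent.

For $m\le D^2$ and $K_1,\dots,K_m\in[N]$, define a random assignment as follows.

- In stage $i\le m$, the first $K_i$ paths are active. Each of their nodes points to the next one, and the last points to the target.
- For $i<m$, the targets of these paths point to the start of path 1 in stage $i+1$.
- The root points to the start of path 1 in stage 1. All other nodes are inactive.

On this assignment $F=K_m$. Hence
$$\varphi(K_1,\dots,K_m):=\delta+\mathbb Ef_0=\mathbb E(F-f_1)$$
lies in $[\delta,K_m]$. Fix $K_1,\dots,K_{m-1}$, and write $\varphi_m(K)$ for its value at $K_m=K$.

*Step 1: $\varphi_m$ agrees on $[N]$ with a polynomial of degree at most $D$ that vanishes at $0$.* The first and last parts of $F$ vanish on our assignments, so it suffices to prove this for the expectation of a witnessing term. Such a term vanishes on them unless its node $u$ lies in layer $D$ of stage $m$. In that case it reads at most $D-2$ nodes besides $u$ and $v$, so it skips one of the first $D-1$ layers of that stage. Its parts before and after the skipped layer are independent.

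Now let the active paths of stage $m$ be specified by $x\in\{0,1\}^N$. For fixed random choices, each node depends on at most one bit of $x$. The probability of the later part is therefore a symmetric multilinear polynomial in $x$, hence a polynomial in $K=\sum_ix_i$. It vanishes at $K=0$, since $u$ must be active. With $x_1=1$, the probability of the earlier part is symmetric in the other bits, so it too is a polynomial in $K$. The two degrees add up to at most $D$.

*Step 2: $\varphi_m(K)\ge2\varphi_m(1)$ for some integer $1\le K\le4D^2$.* We argue as in [19]. Suppose not, and let $\beta$ be the maximum of $|\varphi_m'|$ on $[0,4D^2]$. Then $\beta\ge\varphi_m(1)>0$, and on this interval $\varphi_m$ takes values in $[-\beta/2,\,2\varphi_m(1)+\beta/2]$. Markov's inequality for polynomials gives $\beta\le(2\varphi_m(1)+\beta)/4\le3\beta/4$, a contradiction.

*Step 3: if $m<D^2$ and $K_m\le4D^2$, then $\varphi(K_1,\dots,K_m,1)\ge\frac34\varphi(K_1,\dots,K_m)$.* The two assignments differ only at the targets of the active paths of stage $m$ and on path 1 of stage $m+1$. Let $\tau$ be a term of $f_0$. Condition on the earlier stages, on the orderings in stage $m$, and on the targets of those paths of stage $m$ whose last node $\tau$ reads. This determines $\tau$ on the first assignment.

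Suppose that its value is 1. As $\tau$ is not witnessing, it reads no revealed target of an active path of stage $m$. The other targets and the new path are still uniform. So $\tau$ reads a changed node with probability at most $DK_m/N\le1/4$.

Steps 2 and 3 give $K_1,K_2,\dots$ such that $\varphi_{m+1}(1)\ge\frac32\varphi_m(1)$ for all $m<D^2$. Hence $1\ge\varphi_{D^2}(1)\ge(3/2)^{D^2-1}\delta$. □

For the rest of the section, inner products of matrices are divided by the number of entries, so that $\|J\|=1$. This does not affect the ratio in (3).

**Lemma 4.4.** There are $a,b\le D^C$, a sum $Z=\sum_{l=1}^a\mathbf 1_{Q_l}$ of rectangle indicators, and a matrix $\Pi$ such that:

(i) $Z-\delta J\in\mathcal N_b$ for all $0<\delta\le\delta_0$;

(ii) $\langle\Pi,J\rangle=1$;

(iii) $\langle\Pi,T\rangle\ge-D^C2^{-D}\|T\|$ whenever $T$ is a factor, or a rank-one matrix supported in some $Q_l$.

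**Proof.** Put $B:=(\nu p)^D$ and $\varepsilon:=2\cdot4^{-D}/B$. Since $\log B=O(D\log D)$, Lemma 4.3 shows that $F-\varepsilon\notin\mathcal C_D$ for large $D$. By separation, there is a function $\pi$ in the span of $\mathcal C_D$ such that, for uniform $z$,
$$\mathbb E[\pi f]\ge0\quad(f\in\mathcal C_D),\qquad\mathbb E[\pi F]<\varepsilon\,\mathbb E\pi .$$
As $F\in\mathcal C_D$, we may normalize $\mathbb E\pi=1$. Then $\pi$ induces a probability distribution on any $D$ nodes, so its Fourier coefficients have modulus at most 1. At most $B$ characters involve $D$ or fewer nodes, and hence $|\pi|\le B$.

*The matrices.* Let $q=p^\ell$ be the least power of $p$ with $q\ge(2\nu p)^{80}$, so that $q=D^{O(1)}$. Index the rows and columns by $x,y\in(\mathbb F_p^\ell)^\nu$, and define
$$z(x,y)_u:=x_{u,1}+y_{u,1}+\sum_{i=2}^\ell x_{u,i}y_{u,i},\qquad Z_{xy}:=F(z(x,y)),\qquad\Pi_{xy}:=\pi(z(x,y)).$$
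By fixing $x_u$ and $x_v$, we write any non-negative function of $(z_u,z_v)$ as a sum of $q^2$ factors. These are rectangle indicators if the function is zero-one valued. This gives the form of $Z$. Grouping the terms of $F-\delta\in\mathcal C_2$ by pairs of nodes gives (i). Since $z(x,y)$ is uniform for uniform $(x,y)$, we also have (ii) and $\langle\Pi,Z\rangle\le\varepsilon$.

*Rectangles.* We next prove that every rectangle $Q$ satisfies
$$\langle\Pi,\mathbf 1_Q\rangle\ge-\varepsilon\|\mathbf 1_Q\|.\tag{7}$$
We partition $Q$ into pieces $A\times A'$, each labeled by a set $I$ of nodes on which $x$ and $y$ are constant. We start from $Q$ with $I=\emptyset$, and give each piece the weight
$$\sqrt{|A||A'|}\;q^{-\nu-0.95|I|}.$$
The initial weight is $\|\mathbf 1_Q\|$.

Suppose that a piece has $|I|\le d$, and that some set $I'$ of $h\ge1$ nodes outside $I$ has a value $\alpha$ for which $A_\alpha:=\{x\in A:x_{I'}=\alpha\}$ satisfies $|A_\alpha|>q^{-0.8h}|A|$. Keep $(A\setminus A_\alpha)\times A'$ with label $I$. Split $A_\alpha\times A'$ according to $y_{I'}$ into at most $q^h$ pieces with label $I\cup I'$. Apart from the common multiplier $\sqrt{|A'|}\,q^{-\nu-0.95|I|}$, these new pieces have total weight at most
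$$\sqrt{|A_\alpha|}\,q^{-0.45h}\le\frac{|A_\alpha|}{\sqrt{|A|}}\,q^{-0.05h}\le\frac{|A_\alpha|}{2\sqrt{|A|}}\le\sqrt{|A|}-\sqrt{|A\setminus A_\alpha|}.$$
So the total weight does not increase. Apply this step and its transpose as long as possible, discarding empty pieces. The process stops, since each step refines the partition or enlarges a label.

Since $|A|,|A'|\le q^{\nu-|I|}$, the fraction of all entries that lie in a piece is at most $q^{-|I|/20}$ times its weight. The final pieces with $|I|>d$ thus contribute at least $-Bq^{-d/20}\|\mathbf 1_Q\|$ to $\langle\Pi,\mathbf 1_Q\rangle$.

Now let $(x,y)$ be uniform on a final piece with $|I|\le d$. Then $z_I$ is a constant $\zeta$, and the density of $z=z(x,y)$ relative to the uniform law is
$$p^{|I|}\,\mathbf 1[z_I=\zeta]\Big(1+\sum_\chi\omega_\chi\,\chi(z)\Big),$$
where $\chi$ runs over the non-trivial characters on the nodes outside $I$.

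Suppose that $\chi$ involves $h$ nodes. The marginals of $x$ and $y$ on these nodes have Euclidean norm at most $q^{-0.4h}$. The $q^h\times q^h$ matrix $\chi(z(x,y))$ is a tensor product of Fourier matrices and rank-one matrices, with operator norm $(pq)^{h/2}$. Hence $|\omega_\chi|\le q^{-h/4}$. There are at most $(\nu p)^h$ such characters, and $\nu pq^{-1/4}\le q^{-1/5}\le1/2$. So $\sum_\chi|\omega_\chi|\le1$, and the characters with $h>d$ contribute at most $q^{-d/5}$ to this sum.

With all sums restricted to $h\le d$, we have
$$1+\sum\omega_\chi\chi=\Big(1-\sum|\omega_\chi|\Big)+\sum\big(|\omega_\chi|+\operatorname{Re}\,\omega_\chi\chi\big)\in\mathcal C_d .$$
The corresponding part of the density lies in $\mathcal C_D$, so it pairs non-negatively with $\pi$. The average of $\Pi$ on the piece is therefore at least $-Bq^{-d/5}$. These pieces occupy a fraction at most $\|\mathbf 1_Q\|^2\le\|\mathbf 1_Q\|$ of all entries. As $2Bq^{-d/20}\le\varepsilon$, this proves (7).

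*Rank-one matrices.* If a rectangle $Q$ lies in some $Q_l$, then $Z-\mathbf 1_Q$ is a sum of $a+1$ rectangle indicators. So (7) gives $\langle\Pi,\mathbf 1_Q\rangle\le(a+2)\varepsilon$. We also have $\langle\Pi,\mathbf 1_Q\rangle\le B\|\mathbf 1_Q\|^2$. The geometric mean of the two bounds gives
$$\langle\Pi,\mathbf 1_Q\rangle\le\sqrt{2(a+2)}\;2^{-D}\|\mathbf 1_Q\|.\tag{8}$$
A vector $u\in\mathbb R^n$ with $u_1\ge\dots\ge u_n\ge u_{n+1}:=0$ equals $\sum_i(u_i-u_{i+1})\mathbf 1_{[i]}$, and
$$\sum_i(u_i-u_{i+1})\sqrt i\le\sum_iu_i/\sqrt i\le\sqrt{1+\log n}\;\Big(\sum_iu_i^2\Big)^{1/2}.$$
Here $\log n=\nu\log q=D^{O(1)}$. For $T=uv^\top$, apply this decomposition to the positive and negative parts of $u$ and $v$. Then (7) and (8) give (iii). □

**Theorem 4.2.** There is $c>0$ such that, for all large $m$ and all $1\le j\le m^c$, some matrix satisfying Condition 1 has
$$\Delta_{m-j}+\dots+\Delta_{m-1}<\exp(-m^c)\,\Delta_m .$$

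**Proof.** Take $Z$ and $\Pi$ from Lemma 4.4, and suppose that $j\le D/4$. Let $WH=\sum_l\mathbf 1_{Q_l}$, $W'H'=Z-\delta J$ and $M:=Z-\delta\Pi$. Since $Z\ge\delta_0J$, we can choose $\delta\in(0,\delta_0]$ so that $M\ge0$. Then
$$G(S)=-2\delta\langle\Pi,S-Z\rangle-\|S-Z\|^2,\qquad G(W'H')=\delta^2 .$$

Take $S$ as in (6). The row and column sets of the $2j$ loose rectangles cut the matrix into at most $16^j$ cells. On a cell outside all the loose rectangles, $S-Z$ is a sum of $b+2j$ factors. A cell inside a loose rectangle splits into at most $a$ rectangles, each contained in some $Q_l$. On each of these, the singular value decomposition writes $S-Z$ as a sum of at most $b+4j$ orthogonal rank-one matrices.

Thus $S-Z$ is a sum of at most $16^ja(b+4j)$ matrices $T_s$ to which Lemma 4.4(iii) applies. Their pairwise inner products are non-negative, so $\sum_s\|T_s\|^2\le\|S-Z\|^2$. By the Cauchy–Schwarz inequality,
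$$G(S)\le\delta^2D^{2C}4^{-D}\,16^ja(b+4j)\le\delta^2\,2^{-D/2}$$
for large $D$.

Choose $D$ of order $m^{2c}$, with $c$ so small that Lemma 4.2 applies. For large $m$, we have $m^c\le D/4$ and $4\cdot2^{-D/2}\le\exp(-m^c)$, which proves the claim. □

By Theorem 2.1, any such matrix must have rank $\exp(\Omega(m^c))$.
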